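# Shannon optimal priors on grids: a local limit theorem for exponential families, and its exact range for the normal mean

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Scholl proved in 1998 that Shannon optimal priors on regular iid experiments converge weakly to Jeffreys' prior. He also noted that on a fixed grid, where they are computed, they tend to the uniform distribution instead. We let the mesh $1/k$ of the grid vary with the sample size $n$. For an analytically parametrized exponential family of any dimension, restricted to a compact Jordan measurable set of positive volume inside its parameter space, we give an explicit prior to which the optimal priors are weakly asymptotic whenever $n,k\to\infty$. It passes from the uniform distribution to Jeffreys' prior at $k\asymp\sqrt n$. If $k=o(n^{2/3})$, the approximation holds in total variation, and weight by weight in the interior. Thus for $\sqrt n\ll k\ll n^{2/3}$ the convergence to Jeffreys' prior is pointwise. For a normal mean in $[0,1]$ we find where pointwise convergence ends: it holds outside two boundary layers of width $2\pi^2k^3/(3n^2)$ and fails inside them. The proof of the failure uses a recent theorem of Fan, Zou, Gao and Wang.

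*Keywords*: Jeffreys' prior, Shannon optimal priors, reference prior, channel capacity, discrete parameter space, local limit theorem, boundary layer

## 1. INTRODUCTION

Lindley (1956) measured the value of an experiment by the mutual information between parameter and data. A prior that maximizes this information is called Shannon optimal, and Bernardo (1979) based his reference priors on the behaviour of such priors in large samples. For regular iid experiments, Clarke and Barron (1994) showed that Jeffreys' prior attains the maximum asymptotically. Scholl (1998) deduced that the exact maximizers converge weakly to it.

Scholl closed with two difficulties. First, the convergence is only weak. Optimal priors are typically discrete (Berger, Bernardo and Mendoza, 1989), and the theorem says nothing about their individual weights. Second, the algorithm of Arimoto (1972) and Blahut (1972) works on a finite set of parameter values, and on a fixed finite set the optimal priors become uniform. His computations with $k$ points suggested that the change of behaviour takes place near $k=n$. The same conflict between the uniform prior and Jeffreys' prior arises when the parameter is discrete by nature; see Berger, Bernardo and Sun (2012).

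We resolve the second difficulty for exponential families on compact parameter sets, and find that a suitable grid removes the first. On a grid of mesh $1/k$ there are two thresholds. The weak limit changes at $k\asymp n^{1/2}$, where Jeffreys' density acquires an explicit correction factor. For $k=o(n^{2/3})$ the same formula gives every interior weight of every optimal prior. Between the thresholds, therefore, the optimal prior charges all interior grid points, with weights asymptotically proportional to Jeffreys' density. For the normal mean we prove that the second threshold is sharp and determine its constant.

Expansions of the information with error $o(1)$ cannot give such results. An oscillation of the weights from one grid point to the next changes the information by an amount that is exponentially small in $k^2/n$. We therefore construct a positive measure on the grid that solves the optimality equations in the interior up to $\exp(-cn^{1/3})$, and show that every optimal prior is exponentially close to it there.

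The closest earlier work concerns a normal mean on a full interval. Mattingly et al. (2018) and Abbott and Machta (2019) predicted that the number of atoms of the optimal prior has order $n^{2/3}$. Firdaus, Barletta and Dytso (2026) proved the lower bound, and Fan, Zou, Gao and Wang (2026) and Li (2026) found the exact asymptotics. From these papers we take the idea of testing the optimality conditions against a wide Gaussian weight, and the principle that a phase shift of half a period governs the boundary layer. They compare the optimal prior with Lebesgue measure, and the exact asymptotics use a derivative condition at each atom. A general family has no such ready-made comparison measure, and a grid gives no derivative condition. LaMont and Wiggins (2017) obtained an interpolation between uniform and Jeffreys weights from a different principle, and Yang and Combes (2025) studied grids adapted to Jeffreys' prior. We know of no earlier limit theorem for the individual optimal weights on grids at or below the statistical resolution $n^{-1/2}$.

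Section 2 fixes the setting. Section 3 treats coarse grids and motivates the limit prior. Section 4 proves the local limit theorem, and Section 5 determines its range in the normal experiment. Section 6 discusses consequences and limitations.

## 2. INFORMATION THEORETIC PRELIMINARIES

We assume the following throughout.

**Conditions 1:**

1. *The distributions $P_\theta(dx)=\exp\{\eta(\theta)\cdot x-b(\eta(\theta))\}P_*(dx)$, $\theta\in O$, form an exponential family on $\mathbb R^d$, with $P_*$ not carried by a hyperplane.*
2. *The map $\eta$ is a real analytic diffeomorphism of the open set $O\subseteq\mathbb R^d$ onto an open set contained in the natural parameter space.*
3. *The set $\Theta\subset O$ is compact and has non-empty interior, and its boundary has Lebesgue measure zero.*

**Example 1:** *The Bernoulli, multinomial, Poisson, Gamma and normal families qualify in their usual parametrizations, with $\Theta$ a compact box inside the open parameter space.*

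Write $I(\theta)$ for the Fisher information, $\mathbb K$ for the Kullback Leibler distance, and $\Theta_k=\Theta\cap k^{-1}\mathbb Z^d$. A prior $\varphi$ on $\Theta_k$ is *optimal* if it maximizes $\int\mathbb K(P^n_\theta,P^n_\varphi)\varphi(d\theta)$, where $P^n_\varphi=\int P^n_\theta\,\varphi(d\theta)$. The maximum is the capacity $\mathcal C_{n,k}$. The following criterion is classical; see Gallager (1968) or Scholl (1998), Theorem 2.

**Theorem 1:** *If $\varphi$ is optimal, then $\mathbb K(P_\theta^n,P_\varphi^n)\le\mathcal C_{n,k}$ on $\Theta_k$, with equality wherever $\varphi(\{\theta\})>0$.*

We work on the scale of the sampling error. Put
$$t=\sqrt n\,\theta,\qquad h=\sqrt n/k,\qquad T=\sqrt n\,\Theta_k\subset h\mathbb Z^d,$$
and let $m_h$ give mass $h^d$ to each point of $h\mathbb Z^d$. Let $Q_t$ be the law of the sufficient statistic $Y=n^{-1/2}\sum X_i$. For a finite measure $\sigma$, not necessarily normalized, put $Q_\sigma=\int Q_t\,\sigma(dt)$ and $D_\sigma(t)=E_t\log(dQ_t/dQ_\sigma)$. For an optimal prior $\varphi$, regarded as a measure on $T$, set $\mu=e^{\mathcal C_{n,k}}\varphi$. Theorem 1 becomes
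$$D_\mu\le0\ \text{ on }T,\qquad D_\mu=0\ \text{ on }\operatorname{supp}\mu. \tag{1}$$

Let $M(\theta)=\nabla b(\eta(\theta))$ and
$$B(x)=nb(x/\sqrt n),\qquad x(t)=\sqrt n\,\eta(t/\sqrt n),\qquad \bar y(t)=\sqrt n\,M(t/\sqrt n)=E_tY.$$
Let $B^*$ be the Legendre transform of $B$ and $x_y=\nabla B^*(y)$. The normalized likelihood and its mixtures are
$$\kappa(y,t)=\exp\{x(t)\cdot y-B(x(t))-B^*(y)\},\qquad p_\sigma(y)=\int\kappa(y,t)\,\sigma(dt).$$

Fix $r>0$ so that the closed $6r$-neighbourhood $\Theta^+$ of $\Theta$ lies in $O$. The letters $c,C$ denote positive constants independent of $n$ and $k$. On $\sqrt n\,\Theta^+$ the maps $x$ and $\bar y$ are uniformly bi-Lipschitz. Since $-\log\kappa(\bar y(t'),t)=\mathbb K(Q_{t'},Q_t)$, compactness and Chernoff's bound give
$$e^{-C|t-t'|^2}\le\kappa(\bar y(t'),t)\le e^{-c|t-t'|^2},\qquad Q_t(|Y-\bar y(t)|>\rho)\le Ce^{-c\rho^2}\quad(\rho\le C\sqrt n). \tag{2}$$

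The functions $\eta,M,b,b^*$ extend holomorphically to fixed neighbourhoods of the relevant compact sets. For $y\in\bar y(\sqrt n\,\Theta^+)$ and complex $a$ with $|a|\le c\sqrt n$,
$$V_\sigma(y,a):=\int e^{a\cdot(x(t)-x_y)}\kappa(y,t)\,\sigma(dt)=e^{B^*(y+a)-B^*(y)-a\cdot x_y}\,p_\sigma(y+a), \tag{3}$$
and the last exponent is $O(|a|^2)$. Call a signed measure $\sigma$ on $T$ *locally bounded* if $|\sigma|$ gives mass at most $C$ to every unit ball. In that case (2) and (3) imply
$$|V_\sigma(y,a)|\le C\quad(|\operatorname{Re}a|\le1),\qquad |p_\sigma(y+i\xi)|\le Ce^{C|\xi|^2}\quad(\xi\in\mathbb R^d,\ |\xi|\le c\sqrt n). \tag{4}$$

## 3. OPTIMAL PRIORS ON COARSE GRIDS

Distant parts of the parameter set give almost orthogonal sub-experiments. This already settles the case $h\to\infty$. The upper bounds below are a local form of Scholl's comparison of an experiment with a sub-experiment. We write $\mathbb B(t,\rho)$ for a closed ball.

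**Lemma 1:** *The measure $\mu$ is locally bounded. For $t\in T$ and $\rho\ge1$,*
$$\mu(\{t\})\le1,\qquad \mu(\mathbb B(t,\rho))^{1/2}\ge1-Ce^{-c\rho^2}.$$

**Proof:** If $t\in A\cap\operatorname{supp}\mu$, then (1) and convexity give
$$0=D_\mu(t)\le D_{\mu|A}(t)\le-\log\mu(A)+\max_{t'\in A\cap T}\mathbb K(Q_t,Q_{t'}).$$
The choices $A=\mathbb B(t,2)$ and $A=\{t\}$ prove the upper bounds.

For any $t\in T$, Jensen's inequality and (1) give $1\le\int\sqrt{dQ_t\,dQ_\mu}$. The right side is subadditive in $\mu$, and the part of $\mu$ in $\mathbb B(t,\rho)$ contributes at most $\mu(\mathbb B(t,\rho))^{1/2}$. Cut the rest along unit cubes. Consider a piece at distance $s\ge\rho$ from $t$. By (2), the event $|Y-\bar y(t)|\le cs$ has mass at most $Ce^{-c's^2}$ under its mixture, and the complement has mass at most $Ce^{-c's^2}$ under $Q_t$. Apply the Cauchy–Schwarz inequality on both events and sum over the pieces. ■

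If $h\to\infty$, the choice $\rho=h/2$ shows that $\mu(\{t\})\to1$ uniformly on $T$.

For finer grids we can guess the answer from (1). At a point of the support, it says that $\log\mu(\{t\})$ is the expected logarithm of the posterior probability of $t$. This is the implicit formula of Bernardo (1979); see also Berger, Bernardo and Sun (2009). If the weights vary slowly and $Y$ is nearly normal, it suggests $\mu(\{t\})\approx G(h^2I(\theta))$, with $G$ as follows.

**Definition 1:** *For a positive definite matrix $A$ and $Z\sim N(0,A)$, let*
$$G(A)=\exp\Big\{-E\log\sum_{j\in\mathbb Z^d}e^{\,j\cdot Z-j\cdot Aj/2}\Big\}.$$
*The* **lattice Jeffreys prior** *$\pi_{n,k}$ is the prior on $\Theta_k$ with weights proportional to $G(nI(\theta)/k^2)$.*

Let $\Gamma_A$ be the image of $N(0,A^{-1})$ on the torus $\mathbb R^d/\mathbb Z^d$. The sum in Definition 1 is the ratio of the wrapped to the unwrapped normal density at $A^{-1}Z$. Hence
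$$G(A)=\sqrt{\det(A/2\pi e)}\;\exp\{-\mathbb K(\Gamma_A,\text{uniform})\}. \tag{5}$$
The first factor gives Jeffreys' rule. The divergence in the second is known in coding theory as the capacity of the mod-lattice channel (Forney, Trott and Chung, 2000), and it tends to zero as $A\to0$. On the other hand, subadditivity of the square root and Jensen's inequality give $0\le-\log G(A)\le2\log\sum_je^{-j\cdot Aj/8}$. So $G(A)\to1$ when the smallest eigenvalue of $A$ tends to infinity.

## 4. THE LOCAL LIMIT THEOREM

**Theorem 2:** *Assume Conditions 1. Let $k=k_n\to\infty$, and let $\varphi_n$ be any optimal prior on $\Theta_k$ for $n$ observations.*

1. *For every compact $S\subset\operatorname{int}\Theta$ there is $c_S>0$ such that, if $k\le c_Sn^{2/3}$,*
$$\max_{\theta\in S\cap\Theta_k}\left|\frac{\varphi_n(\{\theta\})}{\pi_{n,k}(\{\theta\})}-1\right|\longrightarrow0. \tag{6}$$
2. *If $k=o(n^{2/3})$, then $\varphi_n-\pi_{n,k}\to0$ in total variation.*
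3. *Whatever the growth of $k$, $\varphi_n-\pi_{n,k}\to0$ weakly, and*
$$\mathcal C_{n,k}=\log\sum_{\theta\in\Theta_k}G(nI(\theta)/k^2)+o(1).$$

**Corollary 1:** *Suppose also that $k/\sqrt n\to\gamma\in[0,\infty]$. Then $\varphi_n$ converges weakly to the uniform distribution on $\Theta$ if $\gamma=0$, to the density proportional to $G(I(\theta)/\gamma^2)$ if $0<\gamma<\infty$, and to Jeffreys' prior if $\gamma=\infty$. If $\gamma=\infty$ and $k=o(n^{2/3})$, then*
$$k^d\varphi_n(\{\theta\})=\frac{\sqrt{\det I(\theta)}}{\int_\Theta\sqrt{\det I}}+o(1)$$
*uniformly over the grid points in any compact subset of $\operatorname{int}\Theta$.*

The corollary follows from Theorem 2, the limits of $G$, and Riemann summation. For $d=1$ the divergence in (5) is strictly increasing in $A$, because entropy increases strictly along the heat flow on the circle. So on an interval with non-constant Fisher information, the weak limit is Jeffreys' prior if and only if $k/\sqrt n\to\infty$.

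We prepare the proof with four lemmas. In them $h$ is bounded and $n$ is large, and constants may depend on the bound for $h$ and on a compact subset of $\operatorname{int}\Theta$. Put $R=n^{1/6}$. A quantity is *negligible* if it is uniformly $O(e^{-cR^2})$, and $\doteq$ means equality up to a negligible term. By Lemma 1 and (2), $c\le p_\mu\le C$ on $\bar y(\sqrt nS)$ for each compact $S\subset\operatorname{int}\Theta$.

The first lemma replaces the law of $Y$, which may be discrete, by a saddlepoint density in the manner of Daniels (1954).

**Lemma 2:** *There is a function $q(y)$, holomorphic and uniformly bounded for $y/\sqrt n$ in a fixed complex neighbourhood of $M(\Theta^+)$, and at least $c$ at its real points, such that $\int_{\mathbb B(\bar y(t),R)}\kappa(y,t)q(y)\,dy\doteq1$ for $t\in T$. If $\sigma\ge0$ is locally bounded and $p_\sigma\ge c$ on $\mathbb B(\bar y(t),3R)$, then*
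$$D_\sigma(t)\doteq-\int_{\mathbb B(\bar y(t),R)}\log\frac{p_\sigma(y)}{\kappa(y,t)}\;\kappa(y,t)q(y)\,dy. \tag{7}$$

**Proof:** For a small fixed $\varepsilon$ let $\Xi=[-\varepsilon\sqrt n,\varepsilon\sqrt n]^d$ and
$$q(y)=(2\pi)^{-d}\int_\Xi\exp\{B(x_y+i\xi)-B(x_y)-i\xi\cdot y\}\,d\xi.$$
The exponent is $-\frac12\xi\cdot b''(x_y/\sqrt n)\xi+O(|\xi|^3/\sqrt n)$, and its real part is at most $-c|\xi|^2$. Thus $q$ is holomorphic and equals $(2\pi)^{-d/2}(\det b'')^{-1/2}+o(1)$ uniformly. It is real at real points by symmetry.

Let $F=1$ or $F=\log(p_\sigma/\kappa(\cdot,t))$. By (4) and Cauchy's estimate, $\operatorname{Re}p_\sigma\ge c/2$ in a strip of fixed width over $\mathbb B(\bar y(t),3R)$. So $F$ is holomorphic and $O(R^2)$ there.

Take a cutoff $\chi$ equal to one on $\mathbb B(\bar y(t),R)$, supported in $\mathbb B(\bar y(t),2R)$, and satisfying $|\partial^\alpha\chi|\le C^{|\alpha|+1}|\alpha|^{3|\alpha|/2}$ (Hörmander, 1990, Theorem 1.4.2). Repeated integration by parts gives $|\widehat{\chi F}(\xi)|\le n^Ce^{-c|\xi|^{2/3}}$. The frequencies outside $\Xi$ are therefore negligible in the Fourier inversion of $\chi F$. With $x=x(t)$ we get
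$$E_t(\chi F)(Y)\doteq\int(\chi F)(y)\,(2\pi)^{-d}\int_\Xi e^{B(x+i\xi)-B(x)-i\xi\cdot y}\,d\xi\,dy.$$

Move the real part of $x+i\xi$ from $x$ to $x_y$, one coordinate at a time. The distance is $O(R)$, and the integrand on the side faces is $O(e^{CR^2-cn})$. The inner integral, with its factor $(2\pi)^{-d}$, becomes $\kappa(y,t)q(y)$.

By (2), the region $|y-\bar y(t)|>R$ is negligible on both sides. It is also negligible in $D_\sigma(t)$, by (2) and the Cauchy–Schwarz inequality, because $|\log(dQ_t/dQ_\sigma)|\le Cn(1+|Y|)$. ■

Next we construct the comparison measure. Inverting the optimality equations on the grid would amplify errors exponentially. We avoid this by translating the grid together with the parameter, which turns the equations into a single equation for an analytic function.

**Lemma 3:** *There is a measure $\lambda$ on $T$ with $c\,m_h\le\lambda\le Cm_h$ on $T$ and*
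$$\lambda(\{t\})=(1+o(1))\,G(h^2I(t/\sqrt n))\quad\text{uniformly on }T,$$
*such that $D_\lambda\doteq0$ on $T\cap\sqrt nS$ for each compact $S\subset\operatorname{int}\Theta$.*

**Proof:** Write $\theta_s=\theta+s/\sqrt n$. At $y=\sqrt nM(\theta)+z$, the log likelihood ratio of $\theta_s$ against $\theta$ is
$$\Lambda(\theta,s,z)=\sqrt n\,(\eta(\theta_s)-\eta(\theta))\cdot z-n\mathbb K(P_\theta,P_{\theta_s}).$$
Put $\rho(\theta,z)=\kappa(y,\sqrt n\theta)q(y)$. For real $s,z=O(R)$, both functions extend holomorphically in $\theta$ to a fixed complex neighbourhood of the $5r$-neighbourhood of $\Theta$. There $|\rho|\le Ce^{-c|z|^2}$ and $|\Lambda|\le C(|s|^2+|z|^2)$.

Define the real vector $s^*$ by $M(\operatorname{Re}\theta+s^*/\sqrt n)=M(\operatorname{Re}\theta)+z/\sqrt n$, and choose $C_1>1$ with $|s^*|\le(C_1-1)|z|$. Consider the operator
$$\Phi u(\theta)=-\int_{|z|\le R}\rho(\theta,z)\,\log\left[\int_{|s|\le C_1R}e^{\Lambda(\theta,s,z)+u(\theta_s)-u(\theta)}\,m_h(ds)\right]dz.$$

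*Step 1: the logarithm.* Let $\tau=\varepsilon/R$, with $\varepsilon$ small and fixed. Suppose that $|\operatorname{Im}\theta|<3\tau$ and that $s\mapsto u(\theta_s)$ is $\varepsilon$-Lipschitz. For real $\theta$, (2) places $\Lambda(\theta,s,z)-\Lambda(\theta,s^*,z)$ between $-C|s-s^*|^2$ and $-c|s-s^*|^2$. Moreover
$$\nabla_s\Lambda=\eta'(\theta_s)^{\mathsf T}\big[z-\sqrt n(M(\theta_s)-M(\theta))\big]$$
has $\theta$-derivative $O(R)$. Passing from $\operatorname{Re}\theta$ to $\theta$ therefore changes that difference by at most $C\varepsilon|s-s^*|$.

Hence the inner integral equals its integrand at $s^*$ times $J(1+O(\varepsilon))$. Here $J$ is the integral of $\exp\{\Lambda(\operatorname{Re}\theta,s,z)-\Lambda(\operatorname{Re}\theta,s^*,z)\}$, and $c\le J\le C$ because $h$ is bounded. For small $\varepsilon$ this factorization defines a continuous logarithm of size $O(1+|z|^2)$. It is holomorphic in $\theta$ if $u$ is, and real at real points if $u$ is. In particular $|\Phi u|\le C_0$, with $C_0$ independent of $u$.

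The integrand divided by the inner integral has modulus at most $Ce^{-c|s-s^*|^2}$. Differentiating along the segment between two such functions $u,\tilde u$ gives
$$|\Phi u(\theta)-\Phi\tilde u(\theta)|\le C\operatorname{Lip}\big(s\mapsto(u-\tilde u)(\theta_s)\big). \tag{8}$$

*Step 2: iteration.* Let $N=\lfloor\delta R^2\rfloor$. For $0\le j\le N$ let $\|\cdot\|_j$ be the supremum norm on
$$\Omega_j=\{\theta:\operatorname{dist}(\operatorname{Re}\theta,\Theta)<(3-j/N)r,\ |\operatorname{Im}\theta|<(2-j/N)\tau\}.$$
If $C_1\delta\le r/2$, $\theta\in\Omega_{j+1}$ and $|s|\le C_1R$, then $\theta_s\in\Omega_{j+1/2}$. For $u$ holomorphic on $\Omega_j$, Cauchy's estimate bounds the Lipschitz constant of $s\mapsto u(\theta_s)$ by
$$\frac{CN}{\tau\sqrt n}\|u\|_j\le\frac{C\delta}{\varepsilon}\|u\|_j.$$
Fix $\delta$ small. Then $\Phi$ maps the ball $\|u\|_j\le C_0$ into the ball $\|u\|_{j+1}\le C_0$, and by (8) it contracts distances by a factor $1/2$.

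The function $u_0=\Phi0$ is holomorphic and bounded by $C_0$ on the larger set where $\operatorname{dist}(\operatorname{Re}\theta,\Theta)<4r$ and $|\operatorname{Im}\theta|<3\tau$. For $\theta\in\Omega_0$ its Lipschitz constant in $s$ is thus $O(1/(\tau\sqrt n))=O(n^{-1/3})$. The iterates $u_{j+1}=\Phi u_j$ consequently satisfy $\|u_{j+1}-u_j\|_j\le C2^{-j}n^{-1/3}$. So $u=u_N$ satisfies $\Phi u\doteq u$ and $u-u_0=O(n^{-1/3})$ on $\Theta$.

For real $\theta$, the function $\rho(\theta,\cdot)$ tends to the density of $N(0,b''(\eta(\theta)))$, and $\Lambda$ tends to $s\cdot\eta'(\theta)^{\mathsf T}z-s\cdot I(\theta)s/2$. Both limits are uniform for bounded $s,z$, and the Gaussian bounds above control the tails uniformly in $h$. Hence $u_0(\theta)=\log[h^{-d}G(h^2I(\theta))]+o(1)$ uniformly.

*Step 3: the measure.* Put $\lambda(dt)=e^{u(t/\sqrt n)}m_h(dt)$ on $T$, and let $t=\sqrt n\theta\in T\cap\sqrt nS$. The lattice is invariant under translation by $t$. So $p_\lambda(y)/\kappa(y,t)$ is $e^{u(\theta)}$ times the inner integral in $\Phi u(\theta)$, extended over all $s$ with $t+s\in T$. The extra terms have $|s-s^*|\ge R$ and change the logarithm negligibly. By Lemma 2, $D_\lambda(t)\doteq\Phi u(\theta)-u(\theta)\doteq0$. ■

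The third lemma says that, up to an error $e^{-\omega^2}$, a mixture behaves like a function with frequencies at most $C\omega$.

**Lemma 4:** *Let $\nu$ be locally bounded, $v=p_\nu$, $y\in\bar y(\sqrt n\Theta)$ and $C\le\omega\le R$. Put*
$$v^*(y)=e^{-\omega^2}+\int_{|z|\le2\omega}|v(y+z)|\,\frac{\omega^d\,dz}{(1+\omega|z|)^{d+1}}.$$

1. *We have $|v(y)|\le Cv^*(y)$. For complex $a$ with $|a|\le c\omega$,*
$$|v(y+a)-v(y)|+|V_\nu(y,a)-v(y)|\le C\omega|a|e^{C\omega|a|}v^*(y).$$
2. *Let $w(x)=\exp(-|x-x_0|^2/2\ell^2)$, where $\ell\ge2\omega$ and $\omega(|x_y-x_0|/\ell^2+1/\ell)\le\varepsilon\le1$. Write $w\nu$ for $w(x(t))\nu(dt)$. Then*
$$|p_{w\nu}(y)-w(x_y)v(y)|\le C\varepsilon\,w(x_y)v^*(y).$$

**Proof:** Let $N=\lceil\omega^2\rceil$. Take a cutoff $\chi$ equal to one on $\mathbb B(0,\omega)$, supported in $\mathbb B(0,2\omega)$, and satisfying $|\partial^\alpha\chi|\le(C\omega)^{|\alpha|}$ for $|\alpha|\le3N$ (Hörmander, 1990, Theorem 1.4.2). By (4) and Cauchy's estimate,
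$$|\partial^\alpha v(y+z)|\le e^{C\omega^2}\alpha!\,\omega^{-|\alpha|}\qquad(z\in\mathbb B(0,2\omega)). \tag{9}$$
So $F=\chi\,v(y+\cdot)$ satisfies $|\hat F(\xi)|\le(C_2\omega/|\xi|)^{3N}$.

Choose $\psi$ with $\hat\psi\in C_c^\infty$ and $\hat\psi=1$ on $\mathbb B(0,eC_2)$. Then $|\partial^\alpha\psi(z)|\le C^{|\alpha|+1}(1+|z|)^{-d-1}$. For $|\alpha|\le N$, Fourier inversion shows that the $\alpha$-th derivatives of $F$ and of $F*\omega^d\psi(\omega\,\cdot)$ differ by at most $(C\omega)^{|\alpha|}e^{-\omega^2}$. Therefore
$$|\partial^\alpha v(y)|\le C(C\omega)^{|\alpha|}v^*(y)\qquad(|\alpha|\le N).$$
Insert this in the Taylor series of $v$. By (9), the terms of order above $N$ sum to at most $|a|e^{-\omega^2}$ when $|a|\le c\omega$. Together with (3), this proves part 1.

For part 2, let $Z$ be standard normal. Expanding the square in $w$ about $x_y$ gives
$$p_{w\nu}(y)=w(x_y)\,E\,V_\nu\big(y,(x_0-x_y)/\ell^2+iZ/\ell\big). \tag{10}$$
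On $|Z|\le\ell$ apply part 1. On the complement, which has probability at most $C\varepsilon e^{-\omega^2}$, apply (4). ■

The last lemma shows that the optimality conditions in a ball determine the mixture at its centre with exponential accuracy. From now on $\nu=\mu-\lambda$ and $v=p_\nu$.

**Lemma 5:** *For each compact $S\subset\operatorname{int}\Theta$, the function $v$ is negligible on $\bar y(\sqrt nS)$.*

**Proof:** Choose $\varrho>0$ so that the closed $3\varrho$-neighbourhood of $\eta(S)$ lies in $\eta(\operatorname{int}\Theta)$. Fix $t_0\in\sqrt nS$ and a small $\delta$, and put
$$x_0=x(t_0),\quad\omega=\delta R,\quad\ell=\varrho\sqrt n/\omega,\quad\mathcal Y=\{y:|x_y-x_0|\le2\varrho\sqrt n\}.$$
Let $w$ be as in Lemma 4 and $f=\log(p_\mu/p_\lambda)$. Both mixtures are bounded above and below on $\mathcal Y$, so $fv\ge cv^2$ and $|f|\le C|v|$ there.

Let $t\in T$ with $|x(t)-x_0|\le\varrho\sqrt n$. By Lemma 2, $D_\lambda(t)-D_\mu(t)\doteq\int_{\mathcal Y}f\kappa(\cdot,t)q$. By (1) and Lemma 3,
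$$(D_\lambda(t)-D_\mu(t))\,\nu(\{t\})\le|D_\lambda(t)|\,|\nu|(\{t\}),\qquad D_\lambda(t)\doteq0.$$
Multiply by $w(x(t))$ and sum. The other points of $T$ may be included, since $w\le e^{-\omega^2/2}$ there and $|\nu|(T)\le Cn^{d/2}$. We obtain
$$\int_{\mathcal Y}f\,p_{w\nu}\,q\;dy\le\text{negligible}.$$

Part 2 of Lemma 4 applies on $\mathcal Y$ with $\varepsilon=2\delta^3/\varrho+o(1)$. Writing $w$ for $w(x_y)$, we find
$$c\int_{\mathcal Y}wv^2\le C\delta^3\int_{\mathcal Y}w|v|v^*+\text{negligible},$$
where $c$ and $C$ do not depend on $\delta$.

Near $\mathcal Y$ the weight changes by a bounded factor over distances $2\omega$, and just outside $\mathcal Y$ it is negligible. Young's convolution inequality therefore gives $\int_{\mathcal Y}w(v^*)^2\le C\int_{\mathcal Y}wv^2+$ negligible. For small $\delta$ it follows that $\int_{\mathcal Y}wv^2$ is negligible. Since $v$ has bounded gradient and $w\ge1/2$ near $\bar y(t_0)$, the value $v(\bar y(t_0))$ is negligible too. ■

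**Proof of Theorem 2:** Passing to subsequences, we may assume that $h\to\infty$ or that $h$ is bounded. In the first case $\mu(\{t\})$ and $G(h^2I(\theta))$ both tend to one uniformly, by Section 3, and all assertions follow. So let $h$ be bounded. Then $\lambda(T)\asymp n^{d/2}$.

Let $\psi$ be continuous with compact support in $\operatorname{int}\Theta$. Integrate $v$ against $\psi(M^{-1}(y/\sqrt n))q(y)$. The result is negligible by Lemma 5. By Lemma 2 and (2), it also equals $\int(\psi(t/\sqrt n)+o(1))\,\nu(dt)$. Hence
$$\int\psi(t/\sqrt n)\,\nu(dt)=o(n^{d/2}).$$
Since $\mu$ and $\lambda$ are locally bounded and $\partial\Theta$ is a compact null set, they give mass at most $\varepsilon n^{d/2}$ to a sufficiently thin neighbourhood of $\partial\Theta$, rescaled by $\sqrt n$. Thus the display holds for every continuous $\psi$ on $\Theta$. In particular $e^{\mathcal C_{n,k}}=\mu(T)\sim\lambda(T)$. With Lemma 3, this proves part 3.

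For part 1, let $t_0\in T\cap\sqrt nS$ and $y=\bar y(t_0)$. Apply Lemma 5 to a slightly larger compact set. It gives $v^*(y)\le Ce^{-\omega^2}$ with $\omega=c_1R$. By Lemma 4, $V_\nu(y,i\xi)$ is negligible for real $|\xi|\le c_2R$.

Put $\sigma_t=\kappa(y,t)\nu(\{t\})$, and let $t_1$ maximize $|\sigma_t|$ over $T$. Take a Schwartz function $\psi$ with $\psi(0)=1$ and $\hat\psi$ supported in the unit ball. Fourier inversion gives
$$\sum_{t\in T}\psi\big(c_2R(x(t)-x(t_1))\big)\,\sigma_t\doteq0.$$
The points $x(t)$ are $ch$-separated. If $Rh=n^{2/3}/k$ exceeds a suitable constant, the absolute values of the coefficients with $t\ne t_1$ sum to at most $1/2$. Then $\sigma_{t_1}$ is negligible, and so is $\sigma_{t_0}=\nu(\{t_0\})$.

As $\lambda(\{t_0\})\ge ch^d\ge cR^{-d}$, we conclude that $\mu(\{t_0\})/\lambda(\{t_0\})\doteq1$. Normalization gives (6). The constant $c_S$ can be taken from the case $h\le1$, since otherwise $Rh\to\infty$. Part 2 follows from part 1 and the bound near $\partial\Theta$. ■

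## 5. THE BOUNDARY LAYER IN THE NORMAL EXPERIMENT

Let $P_\theta=N(\theta,1)$ and $\Theta=[0,1]$. Then $\pi_{n,k}$ is uniform on the $k+1$ grid points.

**Theorem 3:** *In this experiment, let $\varphi_n$ be optimal on $\Theta_k$, and suppose that*
$$\frac{2\pi^2k^3}{3n^2}\longrightarrow\Delta\in(0,\infty].$$

1. *If $\Delta<1/2$, then $k\varphi_n(\{\theta\})\to1$ uniformly over the grid points in any compact subset of $(\Delta,1-\Delta)$.*
2. *Every non-empty open interval contained in $\{\theta\in[0,1]:\min(\theta,1-\theta)<\Delta\}$ contains a grid point of weight zero for all large $n$.*

With Theorem 2, this shows that in the normal experiment (6) holds for all compact $S\subset(0,1)$ if and only if $k=o(n^{2/3})$.

Put $L=\sqrt n$, so that $T=h\mathbb Z\cap[0,L]$ and $h\to0$. Let $g$ be the standard normal density. Poisson summation gives $g*m_h=1+O(e^{-2\pi^2/h^2})$, and $g*\log(g*m_h)$ is constant on the lattice. We may therefore multiply $\mu$ by a factor $\sqrt{2\pi e}+o(1)$, depending only on $h$, so that with
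$$\nu=\mu-m_h,\qquad v=g*\nu,\qquad f=\log\frac{g*\mu}{g*m_h},\qquad U=g*f,$$
condition (1) reads
$$U\ge0\ \text{ on }T,\qquad U=0\ \text{ on }\operatorname{supp}\mu. \tag{11}$$
By Lemma 1, $|f(y)|+|U(y)|\le C(1+\operatorname{dist}(y,[0,L])^2)$. By Theorem 2, $\mu(T)\sim L$. Since (4) now holds on the whole plane, Lemma 4 holds for all real $y$, all large $\omega$ and all locally bounded measures on $\mathbb R$.

Part 2 of Theorem 3 needs one fact about the problem without a grid. It is a restatement of parts of Theorems 1.2 and 1.3 of Fan, Zou, Gao and Wang (2026); see also Li (2026), Corollary 2.

**Theorem 4:** *Let $\mu^A$ be the multiple of the optimal prior for one observation from $N(t,1)$, $t\in[0,A]$, for which $g*\log(g*\mu^A)$ vanishes on the support. Fix $\varepsilon\in(0,1/2)$. As $A\to\infty$, the measure $\mu^A$ has an atom at a point $s=(\varepsilon+o(1))A$, with mass $(1+o(1))\,2\pi(3\pi s/2)^{-1/3}$.*

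We first extend Lemma 5 to all depths, and up to the boundary.

**Lemma 6:** *Uniformly for $h\le1$:*

1. *$|v(y)|\le C\exp(-cs^{2/3})$ for $y\in[0,L]$, where $s=\min(y,L-y)$.*
2. *If $A\in T$ and $\mu'$ is the normalized optimal measure on $h\mathbb Z\cap[0,A]$, then $|g*(\mu-\mu')|\le C\exp(-cA^{2/3})$ on $[0,A/4]$.*

**Proof:** For part 1 put $\mu'=m_h$, $\mathcal Y=[y-s,y+s]$ and $A=2s$. For part 2 put $\mathcal Y=[0,A]$. We may assume that $A$ is large. Let $\omega=\delta A^{1/3}$ and $\ell=A/\omega$, and let negligible mean $O(\exp(-cA^{2/3}))$.

In part 1, let $w$ be the Gaussian weight of width $\ell$ centred at $y$. In part 2, let
$$w(t)=\int_{-\infty}^{A/2}\ell^{-1}g((t-z)/\ell)\,dz.$$
Write $\bar\nu=\mu-\mu'$, $\bar v=g*\bar\nu$ and $\bar f=\log(g*\mu/g*\mu')$. By (11), the measure $(g*\bar f)\bar\nu$ is non-positive on $\mathcal Y$. On the rest of the support of $\bar\nu$, the weight is negligible and has Gaussian tails. So $\int\bar f\cdot g*(w\bar\nu)$ is bounded above by a negligible quantity.

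On $\mathcal Y$, Lemma 4 gives $|g*(w\bar\nu)-w\bar v|\le C\delta^3w\bar v^*+$ negligible. In part 2 this follows by integrating over the centres $z\ge-A$; the other centres are negligible. Outside $\mathcal Y$, the same difference is negligible even after integration against $|\bar f|$. On the negative half-line in part 2, this is seen by replacing $w$ with $1-w$, which only changes the sign of the difference.

Finally, $\bar f\bar v\ge c\bar v^2$ everywhere, $|\bar f|\le C|\bar v|$ on $\mathcal Y$, and $|w'/w|\le C/\omega$ within $2\omega$ of $\mathcal Y$. As in Lemma 5, $\int w\bar v^2$ is negligible for small $\delta$. Both bounds follow because $\bar v'$ is bounded. ■

Define the *local frequency*
$$\omega(y)=\big(2\log^+(1/|v(y)|)\big)^{1/2}\in[0,\infty].$$
We shall show that its lower envelope grows like $(3\pi y/2)^{1/3}$ until it reaches $\pi/h$, the highest frequency the grid can carry. This happens at $y=2\pi^2/(3h^3)\sim\Delta L$.

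We use Gaussian windows. Given a large number $\omega$, put $\ell=\omega^{3/2}$ and
$$W_\zeta^r(t)=\exp\{r(\zeta t-t^2/2\ell^2)\},\qquad W_\zeta=W_\zeta^1.$$
Write $X\lesssim X'$ for $X\le e^{o(\omega^2)}X'$. For complex $\zeta$ and $p>0$,
$$g*e^{\zeta t-pt^2/2}=(1+p)^{-1/2}\exp\frac{\zeta^2/2+\zeta t-pt^2/2}{1+p}. \tag{12}$$
Suppose that $|v|\le e^{-\omega^2/2}$ within distance $\omega^{11/4}$ of a point $s$. Integrating $v$ against a translate of $W_\zeta$ with imaginary $\zeta$, and using (12), gives
$$\left|\int e^{-i\xi(t-s)-(t-s)^2/(2\ell^2+2)}\,\nu(dt)\right|\lesssim e^{(\xi^2-\omega^2)/2}\qquad(|\xi|\le\omega). \tag{13}$$
This uses only that $\nu$ is locally bounded.

The next lemma replaces the derivative condition of the problem without a grid. For $0<\beta<\pi$, let $N(\beta)\in\{3,4,\dots,\infty\}$ be the order of $\beta$ in $\mathbb R/2\pi\mathbb Z$, and put $N(0)=\infty$.

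**Lemma 7:** *Consider a sequence with $h\to0$, and points $y_0$ at which $\omega=\omega(y_0)$ is finite and tends to infinity. Suppose that the interval $|y-y_0|\le2\omega^{11/4}$ lies in $[0,L]$, and that on it*
$$\tfrac12\omega(y)^2\ge\tfrac12\omega^2+a(y-y_0)-C(y-y_0)^2/\omega^4. \tag{14}$$
*Suppose that $2a\omega\to\vartheta\in\mathbb R$ and $h\omega\to\beta<\infty$. Then:*

1. *$|\vartheta|\ge\pi/2$.*
2. *If $\beta<\pi$, then $\operatorname{dist}(\vartheta,\pi+2\pi\mathbb Z)\le\pi/N(\beta)$, and eventually a grid point of weight zero lies within $\omega^{11/4}$ of $y_0$.*

**Proof:** Translate $y_0$ to zero. Put $\epsilon=e^{-\omega^2/2}$, $W=W_a$, $F=vW$ and $J=[-\omega^{11/4},\omega^{11/4}]$, and let $\|\cdot\|$ be the $L^2$ norm. We have $W\le e^{O(\omega)}$. By (14), on $2J$,
$$|v|\lesssim\epsilon,\qquad|F(y)|\le\epsilon e^{-y^2/3\ell^2},\qquad f=v\big(1+O(|v|+e^{-2\pi^2/h^2})\big). \tag{15}$$
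In the weighted integrals below, the complement of $J$ contributes $O(e^{-c\omega^{5/2}})$.

*Step 1: high frequencies.* By (12),
$$|\hat F(\xi)|=\Big|\int g*W_{a-i\xi}\,d\nu\Big|\le\exp\Big\{O(\omega)-\frac{\xi^2}{2(1+\ell^{-2})}\Big\}.$$
For fixed $\delta>0$, the part of $\hat F$ in $|\xi|>(1+\delta)\omega$ is thus $O(\epsilon e^{-c\omega^2})$ in both $L^1$ and $L^2$. Since $|F(0)|=\epsilon$, Fourier inversion gives $\|F\|^2\ge c\epsilon^2/\omega$.

*Step 2: a correlation identity.* For $1\le r\le2$ and $Z$ standard normal, (3) and (10) give
$$g*(W^r\nu)(y)=W^r(y)\,E\big[e^{z^2/2}v(y+z)\big],\qquad z=r(a-y/\ell^2)+i\sqrt r\,Z/\ell.$$
Apply Lemma 4 at the point $y+ra$, treating $|Z|>\ell$ by (4). For $y\in J$ this yields
$$|g*(W^r\nu)(y)-W^r(y)v(y+ra)|\le C\omega^{-1/4}e^{C|y|/\omega^{7/4}}\,W^r(y)\,v^*(y+ra). \tag{16}$$

For $\tau=O(1/\omega)$ define
$$\mathcal R(\tau)=\int W^2(t)U(t+\tau)\,\nu(dt)=\int f(y+\tau)\;g*(W^2\nu)(y)\,dy.$$
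Over distances $O(\omega)$ from $y$, the weight $W$ changes by a factor at most $Ce^{C|y|/\omega^2}$. By (15) and (16), the region $|y|>\omega^{7/4}$ therefore contributes $O(\epsilon^2e^{-c\sqrt\omega})=o(\|F\|^2)$.

On the remaining region, Young's inequality bounds the norm of $Wv^*(\cdot+2a)$ by $C\|F\|$. Also $W^2(y)=(1+o(1))W(y+\tau)W(y+2a)$. Hence
$$\begin{aligned}\mathcal R(\tau)&=\int F(y+\tau)F(y+2a)\,dy+o(\|F\|^2)\\&=\frac1{2\pi}\int|\hat F(\xi)|^2\cos(\xi(2a-\tau))\,d\xi+o(\|F\|^2).\end{aligned} \tag{17}$$

*Step 3: optimality.* Let $\mathcal Q=\int_JW^2U\,dm_h\ge0$. For $\tau\in h\mathbb Z$,
$$\mathcal R(\tau)=\int W^2(t)U(t+\tau)\,\mu(dt)-\int W^2(t-\tau)U(t)\,m_h(dt).$$
By (11), the first integral vanishes for $\tau=0$, and its part over $J$ is always non-negative. On $J$ we have $W^2(t-\tau)=(1+o(1))W^2(t)$. Since $\mathcal R(0)=O(\|F\|^2)$, it follows that
$$\mathcal R(0)=-\mathcal Q+o(\|F\|^2),\qquad\mathcal R(\tau)\ge\mathcal R(0)-o(\|F\|^2). \tag{18}$$
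If $|\vartheta|<\pi/2$, Step 1 and (17) would give $\mathcal R(0)\ge c\|F\|^2$. This proves part 1.

*Step 4: low frequencies.* Let $\beta<\pi$ and $r=\ell^2/(\ell^2-1)$. By (15) and (16), $|\int W^rU\,d\nu|\lesssim\epsilon^2$. By (11), this means $\int W^r|U|\,dm_h\lesssim\epsilon^2$. For $\zeta=a-i\xi$ with $|\xi|\le(1-\delta)\omega$, we deduce
$$\Big|\int f\cdot g*(W^r_\zeta m_h)\,dy\Big|=\Big|\int W_\zeta^rU\,dm_h\Big|\lesssim\epsilon^2.$$

Expand $m_h$ in its Fourier series and use (12). The constant term contributes $r^{-1/2}e^{r\zeta^2/2}\int fW_\zeta$. The term of index $j\ne0$ has frequency $|r\xi-2\pi j/h|\ge|j|\omega$. Since $\int|f|W\lesssim\epsilon$, these terms together are $\lesssim\epsilon^2$. By (15), also $\int|f-v|W\lesssim\epsilon^2$. Therefore $|\hat F(\xi)|\lesssim\epsilon^2e^{\xi^2/2}$, which is $O(\epsilon e^{-c\omega^2})$.

As $\delta$ is arbitrary, $|\hat F|^2$ concentrates on $|\xi|=(1+o(1))\omega$. So (17) becomes
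$$\mathcal R(\tau)=\|F\|^2\big(\cos(\vartheta-\omega\tau)+o(1)\big).$$
By (18), $\cos(\vartheta-s)\ge\cos\vartheta$ for all $s\in\beta\mathbb Z$, and for all real $s$ if $\beta=0$. This gives the bound on the distance. In particular $\cos\vartheta\le-1/2$, so eventually $\mathcal Q>0$. Then $U>0$ at some grid point in $J$, and that point has weight zero by (11). ■

Lemma 7 allows $\vartheta$ near any odd multiple of $\pi$. Theorem 4 is used only to select the first one.

**Lemma 8:** *If $h\to0$ and $L\to\infty$, there are points $y_n\to\infty$ with $y_n=o(L)$ and $\omega(y_n)^3\le(3\pi/2+o(1))\,y_n$.*

**Proof:** Fix $\varepsilon<1/10$ and $\delta\in(0,1/2)$. Let $s$ be the atom in Theorem 4 and $\omega_0=(3\pi s/2)^{1/3}$. We claim that for large $A$,
$$\max_{|y-s|\le\delta s}|g*\mu^A(y)-1|\ge\exp\{-(1+2\delta)^2\omega_0^2/2\}. \tag{19}$$

Otherwise apply (13) to $\mu^A$ minus Lebesgue measure. The windowed Fourier transform is then $O(e^{-c\omega_0^2})$ for $|\xi|\le\Omega:=(1+\delta)\omega_0$. Following Firdaus, Barletta and Dytso (2026), test it against the Fejér kernel $(\sin(\Omega(t-s)/2)/(\Omega(t-s)/2))^2$. This kernel is non-negative, equals one at $s$, has integral $2\pi/\Omega$, and has its spectrum in $[-\Omega,\Omega]$. We get $\mu^A(\{s\})\le2\pi/\Omega+O(e^{-c\omega_0^2})$, contrary to Theorem 4.

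Choose $\varepsilon$ so small that the error in part 2 of Lemma 6 is of smaller order than the right side of (19). Now fix a large $A$. As $h\to0$, the normalized optimal measures on $h\mathbb Z\cap[0,A]$ converge weakly to $\mu^A$, because the information is weakly continuous and its maximizer on $[0,A]$ is unique (Smith, 1971). By Lemma 6, for large $n$ the bound (19), with an extra factor $1/2$, holds for $v$. Let $A\to\infty$ and $\delta\to0$ sufficiently slowly. ■

**Proof of Theorem 3:** We compare $\omega(y)$ with smooth barriers. For small $\delta$, let $\mathcal E$ be the finite set of $\beta\in(0,\pi)$ with $N(\beta)\le\pi/\delta$. For a smooth, eventually constant function $\alpha:[0,\infty)\to[1,2\pi]$, put
$$\Psi(\omega)=\int_0^\omega\frac{2s^2}{\alpha(hs)}\,ds.$$

Suppose that $\Psi(\omega(y))-H(y)$ is minimal at $y_0$ over $|y-y_0|\le2\omega^{11/4}$, where $\omega=\omega(y_0)\to\infty$, $|H'|\le1$ and $H''=O(\omega^{-3})$. Then $\omega(y)\ge\bar\omega(y):=\Psi^{-1}(H(y)+\text{const})$ on this interval, with equality at $y_0$. Moreover $(\bar\omega^2/2)'=\alpha(h\bar\omega)H'/(2\bar\omega)$ and $(\bar\omega^2)''=O(\omega^{-4})$. So (14) holds with
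$$2a\omega=\alpha(h\omega)H'(y_0). \tag{20}$$

*Part 1.* Here $h^{-3}\asymp L$. Choose $\alpha\le\pi-\delta$, with $\alpha=1$ on $\mathcal E\cup[\pi,\infty)$ and $\alpha=\pi-\delta$ on $[0,\pi]$ outside a set of measure $\delta$. Then
$$\Psi(\pi/h)=(\Delta+O(\delta)+o(1))L.$$
Let $H$ be within $\delta L$ of $\min(y,L-y)$, with $|H'|\le1$ and $H''=O(1/L)$. We claim that for large $n$,
$$\Psi(\omega(y))\ge H(y)-2\delta L\qquad(0\le y\le L).$$

Otherwise, along a subsequence, the minimizer $y_0$ of $\Psi(\omega(y))-H(y)$ lies at distance at least $\delta L$ from the endpoints and has $\omega(y_0)\le CL^{1/3}$. Lemma 6 gives $\omega(y_0)\ge cL^{1/3}$. Along a further subsequence Lemma 7 applies, and (20) gives $|\vartheta|\le\alpha(\beta)$. If $\beta\in\mathcal E\cup[\pi,\infty)$, then $|\vartheta|\le1$, contrary to part 1 of that lemma. For the other values of $\beta$ we have $|\vartheta|\le\pi-\delta<\pi-\pi/N(\beta)$, contrary to part 2. This proves the claim.

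Given a compact subset of $(\Delta,1-\Delta)$, take $\delta$ small. The claim gives $\omega(y)\ge(1+c)\pi/h$ whenever $y/L$ is in a neighbourhood of that set. Apply (13) at a grid point $s$ with $s/L$ in the set, and average over $\xi\in[-\pi/h,\pi/h]$. The average is $\nu(\{s\})$, which is therefore $O(e^{-c/h^2})$. So $\mu(\{s\})\sim h$, and division by $\mu(T)\sim L$ proves part 1.

*Part 2.* By symmetry it suffices to find points of weight zero arbitrarily near a fixed $\theta\in(0,\min(\Delta,1/2))$. Take $\delta$ with $\theta<(1-\delta)\Delta$. Choose $\alpha\ge\pi+\delta$ with $\alpha=2\pi$ on $\mathcal E$. Let $\alpha=\pi+\delta$ outside a neighbourhood of $\mathcal E$ so small that, for all $\omega$,
$$(1-\delta)\frac{2\omega^3}{3\pi}\le\Psi(\omega)\le\frac{2\omega^3}{3(\pi+\delta)}.$$

Let $y_0$ minimize $\Psi(\omega(y))-y$ over $[0,\theta L]$. By Lemma 8 the minimum tends to $-\infty$. Hence $y_0\to\infty$, and $\omega=\omega(y_0)\to\infty$ by Lemma 6. Also $c\omega^3\le\Psi(\omega)<y_0\le\theta L$, which gives
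$$\limsup\,(h\omega)^3\le\frac{\pi^3\theta}{(1-\delta)\Delta}<\pi^3.$$

Suppose that $y_0\le\theta L-2\omega^{11/4}$ along a subsequence. By (20), Lemma 7 applies along a further subsequence with $\vartheta=\alpha(\beta)$ and $\beta<\pi$. The distance of $\vartheta$ from $\pi+2\pi\mathbb Z$ is $\pi$ if $\beta\in\mathcal E$, and at least $\delta>\pi/N(\beta)$ otherwise. Both are impossible. Therefore $y_0=\theta L-o(L)$.

Finally, fix a small $\varepsilon>0$ and a large $C_3$. Let $y_1$ minimize
$$\omega(y)^2+C_3(y-y_0)^2/L^{4/3}\qquad\text{over }|y-y_0|\le\varepsilon L.$$
Since $\omega(y_0)^2\le CL^{2/3}$, we have $|y_1-y_0|\le\varepsilon L/2$ if $C_3$ is large enough. Also $cL^{1/3}\le\omega(y_1)\le\omega(y_0)$, by Lemma 6 and minimality. Thus (14) holds at $y_1$ with $a=O(L^{-1/3})$, and $\limsup h\omega(y_1)<\pi$. Part 2 of Lemma 7, applied along subsequences, gives a grid point of weight zero within $\varepsilon L$ of $\theta L$ for all large $n$. ■

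## 6. CONCLUSION

Under Conditions 1, the optimal priors on a grid of mesh $1/k\to0$ behave as follows.

| Grid | Limit | Convergence proved |
|---|---|---|
| $k\ll n^{1/2}$ | uniform distribution | pointwise |
| $k\sim\gamma n^{1/2}$ | density proportional to $G(I(\theta)/\gamma^2)$ | pointwise in the interior |
| $n^{1/2}\ll k\ll n^{2/3}$ | Jeffreys' prior | pointwise in the interior |
| $k\ge cn^{2/3}$ | Jeffreys' prior | weak |

The grid needed to recover Jeffreys' prior is much coarser than $k=n$. In the third regime, by Theorem 2, the capacity has the same expansion as in Clarke and Barron (1994), so the grid loses only $o(1)$ of the information. For a parameter that is itself confined to a lattice, $\pi_{n,k}$ is the prior that Lindley's criterion selects asymptotically. It depends on the sample size through $nI(\theta)/k^2$, which measures how well neighbouring values can be told apart.

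Refining the grid too far destroys the pointwise picture. For the normal mean on $[0,1]$, unused grid points advance from both endpoints, and they reach the centre at $k\sim(3/4\pi^2)^{1/3}n^{2/3}\approx0.42\,n^{2/3}$.

We have proved this breakdown only for the normal mean, and we have not determined the proportion of unused points inside the layers. Conditions 1 also exclude the edge of the parameter space, so the Bernoulli family is covered on compact subintervals of $(0,1)$ but not on $[0,1]$.
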